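\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{Polynomial Inapproximability for Agnostic Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic learner for halfspaces in dimension $d$ has approximation ratio $\alpha$ if it returns a classifier, of any form, with error at most $\alpha\cdot\opt+\epsilon$. The known efficient learners have ratio polynomial in $d$, while the known lower bounds stop at $2^{\log^{1-\nu}d}$, for constant $\nu>0$. We show that a polynomial ratio is unavoidable: a learner of complexity $d^a$ must have ratio $d^{\Omega(1/(a\log^2a))}$. In particular, no efficient learner has ratio $d^{o(1)}$. For statistical query algorithms the bound is unconditional. For general algorithms it holds unless, for every $\beta>0$, short independent vectors in worst-case $n$-dimensional lattices can be approximated within a factor of $4n^3$ in quantum time $2^{\beta n}$. The bound applies already to weak learning of majorities over the Boolean cube, and hence to halfspaces with margin $1/d$.
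\end{abstract}

\section{Introduction and main result}

Halfspaces are easy to learn when some halfspace makes no errors. Much less is understood when the best halfspace errs on a small fraction $\opt$ of the distribution. Efficient algorithms reach error $\alpha\cdot\opt+\epsilon$ with $\alpha=O(d)$ in dimension $d$ \cite{KL93}. For halfspaces with margin $\gamma$, they reach $\alpha$ slightly below $1/\gamma$ \cite{LS11,BS12}. We ask whether a polynomial loss is necessary, or whether an efficient algorithm can have ratio $d^{o(1)}$ or $(1/\gamma)^{o(1)}$. The learner is improper, meaning that its output need not be a halfspace.

Polynomial lower bounds are known for restricted learners. They hold for convex surrogate minimization over a fixed feature space \cite{DLS14}, and for proper learners under the Sliding Scale Conjecture and $\mathrm{NP}\ne\mathrm{RP}$ \cite{DKM19}. For unrestricted learners, Daniely \cite{Dan16} ruled out the ratio $2^{\log^{1-\nu}d}$ for every $\nu>0$, under an assumption on random $K$-XOR. He also proved the same bound unconditionally for statistical query (SQ) algorithms. Bounds of this form were later derived from lattice assumptions by Tiegel \cite{Tie23} and, even for Massart noise, by Diakonikolas, Kane, Manurangsi and Ren \cite{DKMR22}. As far as we know, no polynomial bound has been shown, even in the SQ model.

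We prove that every efficient learner has a polynomial ratio. This holds unconditionally for SQ algorithms, and under a worst-case lattice assumption for all algorithms. The result has two limitations. First, our exponent decreases with the degree of the learner's running time, and we leave open whether one exponent works for all efficient learners. Second, we need exponential hardness of the lattice problem, whereas subexponential hardness suffices for the ratio $2^{\log^{1-\nu}d}$.

As in \cite{Dan16,Tie23,DKMR22}, we approximate a periodic function of a hidden linear form by a polynomial on a window, and then pass to monomials. As in \cite{Tie23}, the periodic function comes from the continuous LWE problem of Bruna, Regev, Song and Tang \cite{BRST21}. We take the degree to be a small constant fraction of the number of variables $n$. The number of monomials, the inverse margin and the inverse error are then all $2^{\Theta(n)}$. Alman and Williams \cite{AW17} used interpolation in this regime to bound the rigidity of Hadamard matrices. Since the learner now consumes exponentially many samples, we give a full reduction from lattices with exponentially small errors. It follows the iterative scheme of \cite{Reg09,BRST21}. The idea of locating a lattice point from the acceptance probabilities of a test is due to Peikert, Regev and Stephens-Davidowitz \cite{PRS17}.

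For a distribution $\cd$ on $\{\pm1\}^d\times\{\pm1\}$ define
\[
\opt(\cd)=\min_{w\in\{-1,0,1\}^d}\ \Pr_{(z,y)\sim\cd}\left(y\inner{w,z}\le0\right).
\]
This is the error of the best majority of literals, so it bounds the error of the best halfspace. After scaling $w$ and $z$ by $1/\sqrt d$, it also bounds the best error at margin $1/d$ in the unit ball.

An \emph{$(\eta,T)$-learner} in dimension $d$ is an algorithm that receives i.i.d.\ examples from $\cd$, runs in time $T$, and outputs a classifier that can be evaluated in time $T$. Whenever $\opt(\cd)\le\eta$, this classifier must have error at most $\frac12-\frac1T$ with probability at least $\frac23$. An \emph{SQ $(\eta,T)$-learner} has the same guarantee and no time limit. Instead of receiving examples, it asks for the expectations under $\cd$ of at most $T$ functions with values in $[-1,1]$, and each answer is accurate to within $1/T$.

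For a lattice $\Lambda\subset\reals^n$, let $\lambda_i(\Lambda)$ be the least radius of a ball around $0$ that contains $i$ linearly independent lattice vectors. By \emph{SIVP} we mean the following problem: given a basis of $\Lambda$ with $\poly(n)$ bits, find $n$ linearly independent vectors of $\Lambda$ of length at most $4n^3\lambda_n(\Lambda)$. The fastest algorithms that we know of, classical or quantum, take time $2^{\Theta(n)}$. We say that SIVP is \emph{exponentially hard} if, for some $\beta_0>0$, it has no quantum algorithm with running time $O(2^{\beta_0n})$.

\begin{theorem}[main]\label{thm:main}
There are universal constants $c,C,k_0>0$ for which the following hold.
\begin{enumerate}
\item For all $d$ and $k_0\le k\le\log d$, every SQ $(d^{-1/k},T)$-learner in dimension $d$ has
\[
T\ge d^{\,ck/\log^2k}.
\]
\item Fix $k\ge k_0$ and $1\le a\le ck/\log^2k$. If some algorithm is a $(d^{-1/k},d^a)$-learner for all large $d$, then SIVP has a quantum algorithm with running time $O(2^{\beta n})$, where $\beta=Ca\log^2(k)/k$.
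\end{enumerate}
\end{theorem}

A learner with ratio at most $d^{1/k}/8$, run with $\epsilon=\frac18$, has error at most $\frac14$ whenever $\opt(\cd)\le d^{-1/k}$. Taking $k$ to be a large constant multiple of $a\log^2a$ therefore gives the following.

\begin{corollary}
Suppose that SIVP is exponentially hard, and let $a\ge2$. Every agnostic learner for halfspaces that runs in time $d^a$ when $\epsilon=\frac18$ has approximation ratio
\[
d^{\,\Omega(1/(a\log^2a))}
\]
for infinitely many $d$. This remains true if the learner competes only with the best error at margin $\gamma=1/d$. For SQ learners with $d^a$ queries of tolerance $d^{-a}$, the bound holds for all large $d$, with no assumption.
\end{corollary}

\begin{example}
Consider learners with a constant approximation ratio. They succeed when $\opt(\cd)$ is a small constant, so we can take $k=\Theta(\log d)$. Their SQ complexity is therefore
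\[
d^{\,\Omega\left(\log d/(\log\log d)^2\right)}.
\]
If SIVP is exponentially hard, then Theorem \ref{thm:general} below, with $\ell=\Theta(\sqrt n)$, shows that no such learner runs in time $d^{\,o(\log d/(\log\log d)^2)}$.
\end{example}

\section{Proofs}

Logarithms are natural, and distances between distributions are in total variation. We assume that $n$ is larger than a universal constant. For $\omega\in\reals^{n+1}$, let $P_\omega$ be the distribution of the pair $(x,\phi)$ given by
\[
x\sim N(0,I_{n+1}),\qquad \phi=\inner{\omega,x}+\sigma g \pmod{2\pi},\qquad \sigma=\frac{\|\omega\|}{n^2},
\]
where $g\sim N(0,1)$ is independent of $x$. Up to scaling, this is the continuous LWE distribution. Let $Q$ be the distribution in which $x\sim N(0,I_{n+1})$ and $\phi$ is uniform and independent of $x$. For $\omega\ne0$, the Fourier series of the wrapped Gaussian shows that the density of $P_\omega$ with respect to $Q$ is
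\begin{equation}\label{eq:density}
L_\omega(x,\phi)=1+\sum_{j\in\mathbb Z\setminus\{0\}}e^{-j^2\sigma^2/2}\,e^{ij(\phi-\inner{\omega,x})}.
\end{equation}

\subsection{Some Facts on Gaussians over Lattices}

Let $\rho_r(x)=e^{-\pi\|x\|^2/r^2}$. We write $D^n_r$ for the distribution on $\reals^n$ with density proportional to $\rho_r$, that is, for $N(0,\frac{r^2}{2\pi}I_n)$. We write $D_{\Lambda+u,r}$ for the distribution on the coset $\Lambda+u$ with probabilities proportional to $\rho_r$. The dual lattice $\Lambda^*$ consists of the vectors that have integer inner products with all of $\Lambda$.

The next proposition collects the results that we need. Items 2, 3 and 6 are usually stated in terms of the smoothing parameter $\eta_{2^{-n}}(\Lambda)$. We replace it by its standard upper bound $\sqrt n/\lambda_1(\Lambda^*)\le\sqrt n\lambda_n(\Lambda)$.

\begin{proposition}[see \cite{Reg09}, Sections 2 and 3]\label{prop:lattice}
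Let $\Lambda\subset\reals^n$ be a full-rank lattice, and let $\tau=\sqrt n\lambda_n(\Lambda)$.
\begin{enumerate}
\item $\lambda_1(\Lambda^*)\ge1/\lambda_n(\Lambda)$.
\item Let $R=\sqrt{r^2+s^2}$ and suppose that $rs/R\ge\tau$. If $v\sim D_{\Lambda,r}$ and $\xi\sim D^n_s$ are independent, then $v+\xi$ is within $4\cdot2^{-n}$ of $D^n_R$.
\item Let $u,e\in\reals^n$ and $s\ge\sqrt2\tau$, and let $b>0$ satisfy $b\ge\|e\|$. If $v\sim D_{\Lambda+u,s}$ and $\xi_0\sim D^1_{sb}$ are independent, then $\inner{v,e}+\xi_0$ is within $4\cdot2^{-n}$ of $D^1_{s\sqrt{\|e\|^2+b^2}}$.
\item For $r>2^{2n}\lambda_n(\Lambda)$, one can sample in polynomial time from a distribution within $2^{-\Omega(n)}$ of $D_{\Lambda,r}$.
\item Let $\delta<\lambda_1(\Lambda^*)/2$. Suppose that an oracle returns the closest vector of $\Lambda^*$ to every point at distance at most $\delta$ from $\Lambda^*$. With this oracle, a polynomial-time quantum algorithm samples from a distribution within $2^{-\Omega(n)}$ of $D_{\Lambda,\sqrt n/(\sqrt2\delta)}$.
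\item If $r\ge\sqrt2\tau$, then with probability $1-2^{-\Omega(n)}$, a list of $n^2$ independent samples from $D_{\Lambda,r}$ contains $n$ linearly independent vectors of length at most $\sqrt n\,r$.
\end{enumerate}
\end{proposition}

\subsection{Main Result}

For an integer $1\le\ell\le n$ define
\[
B=B_{n,\ell}=\left\lceil\left(\frac{400n}{\ell}\right)^{\ell}\right\rceil,\qquad
\eta_{n,\ell}=3\exp\left(-\frac{\ell^2}{9000n}\right).
\]
We derive Theorem \ref{thm:main} from the following statement, which is proved in the remaining subsections.

\begin{theorem}\label{thm:general}
There is a universal constant $c_0>0$ such that the following hold for $1\le\ell\le n$ and $d\ge B^7$.
\begin{enumerate}
\item Every SQ $(\eta_{n,\ell},T)$-learner in dimension $d$ has $T>2^{n/5}$.
\item Given an $(\eta_{n,\ell},T)$-learner in dimension $d$, with $d\le T\le2^{c_0n}$, one can solve SIVP in dimension $n$ in quantum time $\poly(n,T)$.
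\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the first part, let $m=\log(d)/k\ge1$ and choose
\[
\ell=\left\lfloor\frac{\log d}{7\log k}\right\rfloor,\qquad n=\left\lfloor\frac{\ell^2}{27000m}\right\rfloor .
\]
We have $\frac{k}{7\log k}-1\le\frac\ell m\le k$. So, for large $k_0$, the number $n$ is at least $\ell$ and exceeds any given constant. Also $400n/\ell\le k/2$, which gives $B^7\le k^{7\ell}\le d$. Finally, $\eta_{n,\ell}\le3e^{-3m}\le e^{-m}=d^{-1/k}$. Theorem \ref{thm:general} now gives $T>2^{n/5}$, and $n=\Omega(k\log(d)/\log^2k)$.

For the second part, let $\theta=10^5\log(k)/k$, which is less than $\frac12$ for large $k_0$. Given a large $n$, choose $\ell=\lceil\theta n\rceil$ and $d=B^7$. Since $400/\theta\le k$, we have $\log d\le8\theta n\log k$. Hence
\[
\frac{\log d}{k}\le\frac{\theta^2n}{12500}\le\frac{\ell^2}{9000n}-\log3 ,
\]
that is, $\eta_{n,\ell}\le d^{-1/k}$. Moreover, $T=d^a\le\exp(8\cdot10^5\cdot an\log^2(k)/k)$, which is at most $2^{c_0n}$ if $c$ is small. Theorem \ref{thm:general} solves SIVP in time $\poly(n,T)$, and this is $O(2^{\beta n})$ if $C$ is large.
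\end{proof}

\subsection{From Phases to Majorities}

\begin{lemma}\label{lem:embed}
Let $1\le\ell\le n$ and $d\ge B^7$. There is a randomized map $\Phi$, computable in time $\poly(d)$, that sends a pair $(x,\phi)$ to an example $(z,y)\in\{\pm1\}^d\times\{\pm1\}$ and has the following properties.
\begin{enumerate}
\item Under $\Phi(Q)$, the label $y$ is uniform and independent of $z$.
\item If $\|\omega\|\le11\sqrt n$, then $\opt(\Phi(P_\omega))\le\eta_{n,\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a uniform label $y\in\{\pm1\}$ and let $\zeta=ye^{-i\phi}$. For each multi-index $\alpha\in\mathbb Z_{\ge0}^{n+1}$ with $|\alpha|\le\ell$, let
\[
\psi_\alpha=\re\left(i^{|\alpha|}\zeta\right)\frac{x^\alpha}{\sqrt{\alpha!}}\cdot1\left[\|x\|\le2\sqrt n\right].
\]
There are $\binom{n+1+\ell}{\ell}\le(3en/\ell)^\ell\le B$ such indices. For every $u\in\reals^{n+1}$ with $\|u\|\le11\sqrt n$,
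\begin{equation}\label{eq:norm}
\sum_{|\alpha|\le\ell}\frac{u^{2\alpha}}{\alpha!}=\sum_{j=0}^\ell\frac{\|u\|^{2j}}{j!}
\le\left(\frac{121n}{\ell}\right)^\ell\sum_{j=0}^\ell\frac{\ell^j}{j!}\le\left(\frac{121en}{\ell}\right)^\ell\le B .
\end{equation}
In particular, $|\psi_\alpha|\le B$. The point $z$ has a block of $B^6$ coordinates for each $\alpha$. All of these coordinates are independent random signs, and those in block $\alpha$ have mean $\psi_\alpha/B$. This uses at most $B^7$ coordinates, and we set the others to $1$.

Under $Q$, the number $\zeta$ is uniform on the unit circle and independent of $(x,y)$. Since $z$ is generated from $(x,\zeta)$ alone, the first property follows.

For the second property, consider the event
\[
G=\left\{\|x\|\le2\sqrt n,\quad|\inner{\omega,x}|\le\ell/6,\quad|\sigma g|\le1/2\right\}.
\]
We have $\|\omega\|^2\le121n$ and $\sigma\le11n^{-3/2}$, so Gaussian tail bounds give
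\begin{equation}\label{eq:tail}
\Pr(G^c)\le e^{-n/4}+2e^{-\ell^2/(8712n)}+2e^{-n^3/968}.
\end{equation}
Let $c_\alpha=\omega^\alpha/\sqrt{\alpha!}$. By the multinomial formula, on $G$ we have
\[
\sum_\alpha c_\alpha\psi_\alpha=\re\left(\zeta\sum_{j=0}^\ell\frac{(i\inner{\omega,x})^j}{j!}\right).
\]
The inner sum differs from $e^{i\inner{\omega,x}}$ by at most $(\ell/6)^{\ell+1}/(\ell+1)!\le(e/6)^{\ell+1}\le\frac14$. Also, $\zeta e^{i\inner{\omega,x}}=ye^{-i\sigma g}$. Therefore, on $G$,
\[
y\sum_\alpha c_\alpha\psi_\alpha\ge\cos(\sigma g)-\frac14\ge\frac58 .
\]
By \eqref{eq:norm}, $|c_\alpha|\le B$. So we can define $w\in\{-1,0,1\}^d$ to be $\sign(c_\alpha)$ on $\lfloor B^5|c_\alpha|\rfloor$ coordinates of block $\alpha$, for each $\alpha$, and $0$ elsewhere. Rounding down changes the expected contribution of each block to $\inner{w,z}$ by at most $1$. Hence, on $G$,
\[
\E\left[y\inner{w,z}\mid x,g,y\right]\ge\frac58B^4-B\ge\frac{B^4}2 .
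\]
Under this conditioning, $y\inner{w,z}$ is a sum of at most $B^7$ independent signs. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-B/8}$. This is at most $e^{-50n}$, since $B\ge400n$. Adding \eqref{eq:tail} and using $\ell\le n$, we conclude that $w$ errs with probability at most $\eta_{n,\ell}$.
\end{proof}

\subsection{Statistical Queries}

We use the standard correlation argument (e.g.\ \cite{FGRVX17}).

\begin{proof}[Proof of Theorem \ref{thm:general}, part 1]
Let $\omega$ range over $\{\pm1\}^{n+1}$. All of these vectors satisfy the condition of Lemma \ref{lem:embed}, and they share the same $\sigma\ge n^{-3/2}$. By \eqref{eq:density}, in $L^2(Q)$ we have
\[
0\le\inner{L_\omega-1,L_{\omega'}-1}=\sum_{j\ne0}e^{-j^2\sigma^2}e^{-j^2\|\omega-\omega'\|^2/2}\le\frac{\sqrt\pi}{\sigma}e^{-\|\omega-\omega'\|^2/2}.
\]
The quantity $\|\omega-\omega'\|^2/2$ is twice the Hamming distance. So every row of this Gram matrix sums to at most $2n^{3/2}(1+e^{-2})^{n+1}$, and the same number bounds its spectral norm.

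Let $q$ be a query, and let $\bar q(x,\phi)=\E\,q(\Phi(x,\phi))\in[-1,1]$, where the expectation is over the coins of $\Phi$. The expectations of $q$ under $\Phi(P_\omega)$ and $\Phi(Q)$ differ by $\inner{\bar q,L_\omega-1}$. For a uniform $\omega$,
\[
\E_\omega\inner{\bar q,L_\omega-1}^2\le2n^{3/2}\left(\frac{1+e^{-2}}2\right)^{n+1}\le2^{-4n/5}.
\]
Hence the two expectations differ by $1/T$ or more for at most a $T^22^{-4n/5}$ fraction of the vectors $\omega$.

Suppose that $T\le2^{n/5}$. Fix the coins of the learner, and answer its queries by their expectations under $\Phi(Q)$. This determines at most $T$ queries and a classifier $h$. Add the query $yh(z)$, whose expectation under $\Phi(Q)$ is $0$. For all but a $(T+1)T^22^{-4n/5}\le2^{1-n/5}$ fraction of the vectors $\omega$, every answer is legal for $\Phi(P_\omega)$, and $h$ has error larger than $\frac12-\frac1{2T}$ on $\Phi(P_\omega)$.

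Now consider the oracle for $\Phi(P_\omega)$ that returns the expectation under $\Phi(Q)$ when this is legal, and the true expectation otherwise. Averaging over the coins, we find an $\omega$ for which the learner succeeds against this oracle with probability at most $2^{1-n/5}<\frac23$. This is a contradiction, as $\opt(\Phi(P_\omega))\le\eta_{n,\ell}$.
\end{proof}

\subsection{Finding Short Lattice Vectors}

Fix an $(\eta_{n,\ell},T)$-learner in dimension $d$, where $B^7\le d\le T\le2^{c_0n}$ and $c_0\le\frac1{10}$. We stop the learner and its classifier after $T$ steps on every input, with an arbitrary default output. We first turn the learner into a test, and then turn the test into a decoder for $\Lambda^*$.

The procedures are described over the reals. The learner sees only Boolean examples, whose biases are smooth functions of $(x,\phi)$ away from the sphere $\|x\|=2\sqrt n$. So working with $\poly(n)$ bits changes the distribution of the examples in one test by at most $2^{-2n}$, which is absorbed in the estimates below.

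\begin{lemma}\label{lem:test}
Let $H=4n^5$. There is a test that runs in time $\poly(n,T)$ and uses $M\le2^{n/4}$ samples, whose acceptance probability on $P_\omega$ has the form $p(\|\omega\|^2)$, where
\[
p(u)\ge1-2^{-n}\ \text{ for }u\le121n,\qquad p(u)\le2^{-n}\ \text{ for }u\ge H .
\]
\end{lemma}

\begin{proof}
Draw a uniformly random orthogonal matrix $O$, and replace every sample $(x,\phi)$ by $(Ox,\phi)$. This turns $P_\omega$ into $P_{O\omega}$, so the acceptance probability will depend only on $\|\omega\|$. Apply $\Phi$ to the samples, run the learner, and compute the error of its classifier on $\lceil4nT^2\rceil$ fresh examples. Repeat the learning and the evaluation $n$ times, and accept if one of the empirical errors is at most $\frac12-\frac1{2T}$. The number of samples is $M=O(n^2T^2)\le2^{n/4}$.

By Hoeffding's inequality, an empirical error deviates from the true error by $\frac1{2T}$ in a given direction with probability at most $e^{-2n}$. If $\|\omega\|^2\le121n$, then Lemma \ref{lem:embed} shows that, for every $O$, each repetition leads to acceptance with probability at least $\frac23-e^{-2n}\ge\frac12$. This gives the first bound.

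Under $\Phi(Q)$ every classifier has error $\frac12$, so the test accepts $Q$ with probability at most $ne^{-2n}$. If $\|\omega\|^2\ge H$, then $\sigma^2\ge4n$, and \eqref{eq:density} gives $|L_\omega-1|\le4e^{-2n}$ everywhere. So the test accepts $P_\omega$ with probability at most $(n+4M)e^{-2n}\le2^{-n}$.
\end{proof}

For the next two lemmas, fix a lattice $\Lambda$ and a number $r\ge2n^{5/2}\lambda_n(\Lambda)$. Set
\[
s=\frac r{n^2},\qquad R=\sqrt{r^2+s^2},\qquad s'=\frac{rs}R,\qquad\kappa=\frac{\sqrt{2\pi}\,r^2}R,\qquad\delta=\frac{\sqrt{2n}}r .
\]
Since $r\le R\le\sqrt2r$, and by item 1 of Proposition \ref{prop:lattice},
\begin{equation}\label{eq:params}
s'\ge\sqrt2\,\tau,\qquad2\pi n\le\kappa^2\delta^2\le4\pi n,\qquad\delta<\lambda_1(\Lambda^*)/2 .
\end{equation}
The following lemma is the sample transformation of \cite{BRST21} with one extra coordinate. This coordinate lets us increase $\|\omega\|^2$ by a known amount.

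\begin{lemma}\label{lem:sample}
Let $t\in\Lambda^*+e$, and let $b>0$ satisfy $b\ge\|e\|$. Given $t$, $b$ and a sample from $D_{\Lambda,r}$, one can efficiently generate a sample whose distribution is within $8\cdot2^{-n}$ of $P_\omega$, where $\omega=\kappa\cdot(e,b)$.
\end{lemma}

\begin{proof}
Let $v\sim D_{\Lambda,r}$. Draw $\xi\sim D^n_s$, $\xi_0\sim D^1_{s'b}$ and $x_0\sim N(0,1)$ independently. Let $\tilde v=v+\xi$, and output
\[
x=\left(\frac{\sqrt{2\pi}}R\,\tilde v,\ x_0\right),\qquad\phi=2\pi\left(\inner{v,t}+\xi_0\right)+\kappa bx_0\pmod{2\pi}.
\]
By item 2 of Proposition \ref{prop:lattice}, $x$ is within $4\cdot2^{-n}$ of $N(0,I_{n+1})$.

Let $\mu=\frac{r^2}{R^2}\tilde v$. Completing the square gives $\rho_r(v)\rho_s(\tilde v-v)=\rho_R(\tilde v)\rho_{s'}(v-\mu)$. So, conditioned on $x$, the vector $v-\mu$ has distribution $D_{\Lambda-\mu,s'}$. Now, $\inner{v,t-e}$ is an integer, and $2\pi\inner{\mu,e}+\kappa bx_0=\inner{\omega,x}$. Hence
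\[
\phi=\inner{\omega,x}+2\pi\left(\inner{v-\mu,e}+\xi_0\right)\pmod{2\pi}.
\]
By item 3, conditioned on $x$, the last term is within $4\cdot2^{-n}$ of a centered Gaussian with standard deviation
\[
\sqrt{2\pi}\,s'\sqrt{\|e\|^2+b^2}=\frac sr\|\omega\|=\frac{\|\omega\|}{n^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decode}
For every $m\ge1$ there is an algorithm that runs in time $\poly(n,T,m)$, uses samples from $D_{\Lambda,r}$, and has the following property. Given an $m$-bit point $t$ at distance at most $\delta$ from $\Lambda^*$, it finds the closest vector of $\Lambda^*$ with probability at least $1-2^{-m-n}$.
\end{lemma}

\begin{proof}
We first estimate the squared distance to $\Lambda^*$, up to an unknown additive constant. Let $t\in\Lambda^*+e$ with $\|e\|\le2\delta$. Draw $u$ uniformly from $[0,H]$, and let $b=\sqrt{4\delta^2+u/\kappa^2}\ge\|e\|$. Run the test of Lemma \ref{lem:test} on $M$ samples generated by Lemma \ref{lem:sample} from $t$ and $b$. Denote by $A(t)$ the overall acceptance probability, multiplied by $H$.

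The corresponding vector $\omega$ satisfies $\|\omega\|^2=u_0+u$, where, by \eqref{eq:params},
\[
u_0=\kappa^2\left(\|e\|^2+4\delta^2\right)\le32\pi n\le121n .
\]
So $A(t)$ differs by at most $8MH2^{-n}$ from
\[
\int_{u_0}^{u_0+H}p(u)\,du=\int_0^Hp(u)\,du-\int_0^{u_0}p(u)\,du+\int_H^{H+u_0}p(u)\,du .
\]
By Lemma \ref{lem:test}, the second integral on the right is within $121n2^{-n}$ of $u_0$, and the third is at most $121n2^{-n}$. Hence
\begin{equation}\label{eq:distance}
\left|A(t)-\left(I-\kappa^2\|e\|^2\right)\right|\le\frac12,\qquad\text{where }I=\int_0^Hp(u)\,du-4\kappa^2\delta^2 .
\end{equation}
The number $I$ does not depend on $t$. With $O((m+n)H^2)$ independent repetitions, we estimate $A(t)$ to within $\frac12$, except with probability $2^{-m-2n}$. We will make $n(n+1)$ such estimates, each with fresh samples. They are all accurate with probability at least $1-2^{-m-n}$, and we assume from now on that they are.

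Next we estimate $e$ itself, when $\|e\|\le\delta$. Let $t^{(i)}$ be obtained from $t$ by adding $\delta$ to its $i$th coordinate. By \eqref{eq:distance}, our estimate of $A(t)-A(t^{(i)})$ is within $2$ of $\kappa^2(2\delta e_i+\delta^2)$. This determines $e_i$ to within $1/(\kappa^2\delta)\le\delta/n$. So $n+1$ estimates give a vector $\hat e$ with $\|\hat e-e\|\le\delta/\sqrt n\le\delta/2$.

Finally, the point $2(t-\hat e)$ lies in $\Lambda^*+2(e-\hat e)$, and $\|2(e-\hat e)\|\le\delta$. We can therefore repeat the procedure on this point. After $n$ rounds, with estimates $\hat e^{(0)},\ldots,\hat e^{(n-1)}$, the point $t'=t-\sum_j2^{-j}\hat e^{(j)}$ is within $2^{-n}\delta$ of $t-e\in\Lambda^*$. Babai's algorithm \cite{Bab86} approximates the closest vector within a factor of $2^{n/2}$ in polynomial time, so it returns a vector of $\Lambda^*$ within $\delta$ of $t'$. As $\delta<\lambda_1(\Lambda^*)/2$, that vector is $t-e$.
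\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}, part 2]
We first show how to halve the width $r$, as long as $r\ge2n^{5/2}\lambda_n(\Lambda)$. Let $m=\poly(n)$ bound the length of the oracle queries in item 5 of Proposition \ref{prop:lattice}. Let $K=\poly(n,T)$, with $K\ge n^2$, bound the number of samples used in Lemma \ref{lem:decode}.

Suppose that we have $K$ independent samples from $D_{\Lambda,r}$. Fix them, together with the coins of the decoder. By a union bound, with probability at least $1-2^{-n}$ the resulting deterministic circuit is correct on all $m$-bit points at distance at most $\delta$ from $\Lambda^*$. It can then serve as the oracle in item 5. Since $\sqrt n/(\sqrt2\delta)=r/2$, running the quantum algorithm $K$ times produces a list whose distribution is within $K2^{-\Omega(n)}$ of $K$ independent samples from $D_{\Lambda,r/2}$. If $c_0$ is small enough, this distance is $2^{-\Omega(n)}$.

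To start, run the LLL algorithm \cite{LLL82}. The length $\tilde\lambda$ of the longest vector in the reduced basis satisfies $\lambda_n(\Lambda)\le\tilde\lambda\le2^n\lambda_n(\Lambda)$. By item 4, we can draw $K$ samples at width $r_0=2^{2n+1}\tilde\lambda$. Apply the halving step $4n$ times, and keep every vector of $\Lambda$ that is produced.

One of the widths $r_02^{-j}$ lies in $[2n^{5/2}\lambda_n(\Lambda),4n^{5/2}\lambda_n(\Lambda))$. All the steps that lead to this width are valid, and their errors add up to $2^{-\Omega(n)}$. By item 6, with probability $1-2^{-\Omega(n)}$ the samples at this width contain $n$ linearly independent vectors of length at most $4n^3\lambda_n(\Lambda)$. To find such a set, go over all the kept vectors in order of increasing length, and select each one that is independent of those selected before it. The total running time is $\poly(n,T)$.
\end{proof}

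\end{document}
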